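# A short proof of extended Fenchel duality via affine functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that we wish to minimize $f+g$, where $f$ and $g$ are closed proper convex functions on a finite dimensional space and their domains intersect. Lin, Liu and Lourenço constructed two extended duals that satisfy strong duality with no constraint qualification. One is general. The other is a Ramana-type dual for vertically nice functions with closed domains. We give short proofs of both results, with the original hypotheses and the original number of auxiliary variables. The proofs treat the dual variables as affine functions, so that both duals are governed by one elementary Farkas-type identity. Conic liftings, recession cones and conjugate faces are not needed. We also show that the formula for the support function of a minimal face, on which the general dual was based, can fail for non-closed sets, and we correct it.

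## 1 Introduction

Given closed proper convex functions $f,g$ on a finite dimensional Euclidean space $\mathcal E$, we study the problem

$$\inf_x\ f(x)+g(x) \tag{1.1}$$

together with its Fenchel dual

$$\sup_\lambda\ -f^*(-\lambda)-g^*(\lambda). \tag{1.2}$$

If the domains of $f$ and $g$ meet but their relative interiors do not, there may be a duality gap, and (1.2) may be unattained. Restricting $f$ and $g$ to suitable minimal faces of their domains removes both defects. An *extended dual* achieves the same effect through additional variables and constraints, so the faces need not be known in advance.

Lin, Liu and Lourenço [2] obtained extended duals for (1.1). Their development culminates in [2, Theorem 6.5], which we call the *main theorem*. The purpose of this note is to prove it more simply.

### 1.1 Previous works

Facial reduction is due to Borwein and Wolkowicz [1]. Ramana [9] found an extended dual for semidefinite programs, and Ramana, Tunçel and Wolkowicz [10] explained it through facial reduction. Simpler accounts of the semidefinite case appear in [5, 8], and general cones are treated in [4].

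The closest predecessor of both [2] and this note is Pataki's extended dual for nice cones [7]. Pataki splits each reducing certificate into an element of the dual cone and an element orthogonal to the current face. He then observes that the partial sums of the first components expose the successive faces.

The main theorem carries this construction over to convex sets and functions. It does not follow by applying [7] to closed conic hulls, because these need not inherit niceness (Example 7.1). The only proof we know is the one in [2]. That proof studies conic liftings and their faces at infinity (Lemma 4.1 and Proposition 4.2 there), and computes tangent spaces through conjugate faces (Lemma 6.2). It also analyzes support functions of epigraphs (Theorem 4.8), and converts solutions of two extended systems into each other (Proposition 6.4).

Independently of [2], Scott [12] developed facial reduction for two convex sets and an exact dual on an explicitly determined affine subspace. In [13] he describes that procedure through separating affine maps.

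### 1.2 Our contributions

**(a)** We prove both parts of the main theorem in full (Theorem 6.2), without the intermediate results just listed. Niceness is used only to extend a nonnegative affine function from a face to the whole set. The tangent spaces come from a single separation argument. One inclusion of the theorem then follows by evaluating the constraints at one point.

**(b)** The same separation argument proves strong duality for the general extended dual [2, Theorem 5.4], for all closed proper convex $f,g$ with intersecting domains (Theorem 5.2).

**(c)** We correct two auxiliary statements of [2], neither of which affects the duality theorems. The formula in [2, Theorem 5.3] holds for closed sets but not for all convex sets (Example 7.2). The step bound in [2, Theorem 3.5] can be too small by one for infeasible problems (Section 3).

Several ingredients are borrowed. The algorithm, the definitions and the duals come from [2]. The device of splitting and summing certificates is taken from Pataki [7], who builds on [10]. The evaluation argument is modeled on Ramana's proof of weak duality [9]. Lemma 2.2 is a form of the classical result [11, Corollary 16.4.1], and we prove it directly.

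Section 2 sets the notation. Sections 3 and 4 cover facial reduction and niceness, and Sections 5 and 6 treat the two extended duals. Section 7 has two examples and Section 8 concludes.

## 2 Notation and Preliminaries

We write $\delta_C$ and $\sigma_C$ for the indicator and support functions of $C$, and $\square$ for infimal convolution. The closure $\operatorname{cl}\psi$ of a function has epigraph $\operatorname{cl}\operatorname{epi}\psi$. The graph $\operatorname{gra}\psi$ consists of the pairs $(x,\psi(x))$ with $\psi(x)$ finite.

A *face* of a convex set $C$ is a nonempty convex subset that contains the endpoints of any segment in $C$ whose relative interior it meets. A face of a face is again a face. For a convex cone $K$ and $p\in K$, the cone of feasible directions at $p$ is $K+\mathbb Rp$, so the *tangent space* at $p$ is

$$\tan(p,K)=\operatorname{cl}(K+\mathbb Rp)\cap-\operatorname{cl}(K+\mathbb Rp). \tag{2.1}$$

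**Strong duality.** As in [2], a feasible primal problem and a dual problem satisfy *strong duality* if their optimal values agree and the dual value is attained. The common value may be $-\infty$.

**Classical results.** Besides separation of a point from a closed convex set or cone, we use the following theorems from [11].

- **(R1)** (Theorem 11.3) If nonempty convex sets $S_1,S_2$ have disjoint relative interiors, some affine function is nonnegative on $S_1$, nonpositive on $S_2$, and not identically zero on $S_1\cup S_2$.
- **(R2)** (Theorem 18.1) If a face $F$ of $C$ meets the relative interior of a convex set $S\subseteq C$, then $S\subseteq F$.
- **(R3)** (Theorem 31.1) If $f,g$ are proper convex and $\operatorname{ri}\operatorname{dom}f\cap\operatorname{ri}\operatorname{dom}g\ne\emptyset$, then (1.1) and (1.2) satisfy strong duality.
- **(R4)** (Theorem 16.4) If $f,g$ are closed proper convex and their domains intersect, then $(f+g)^*=\operatorname{cl}(f^*\square g^*)$.

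The main theorem does not need (R4).

**Affine functions.** Throughout, we identify

$$(s,\theta)\in\mathcal E\times\mathbb R\qquad\text{with the affine function}\qquad x\mapsto\theta-\langle s,x\rangle .$$

Let $\mathcal P(C)$ be the closed convex cone of affine functions that are nonnegative on $C$. Let $\mathcal V(C)=\mathcal P(C)\cap-\mathcal P(C)$ be the space of those that vanish on $C$. The next two lemmas are proved in Appendix A.

**Lemma 2.1** (Nonnegative affine functions)**.** *Let $C$ be a nonempty convex set.*

*(i) $\operatorname{epi}\sigma_C=\mathcal P(C)$ and $\operatorname{gra}\sigma_{\operatorname{aff}C}=\mathcal V(C)$.*

*(ii) If $h=(s,\theta)\in\mathcal P(C)$ vanishes somewhere on $C$, then $\theta=\sigma_C(s)$ and $C\cap\{h=0\}$ is a face of $C$.*

*(iii) If $h\in\mathcal P(C)$ vanishes somewhere on $\operatorname{ri}C$, then $h\in\mathcal V(C)$.*

**Lemma 2.2** (A Farkas-type identity)**.** *Let $C$ be a convex set, $W$ a linear space of affine functions, and $M$ the set of their common zeros. If $(\operatorname{cl}C)\cap M\neq\emptyset$, then*

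$$\operatorname{cl}\big(\mathcal P(C)+W\big)=\mathcal P\big((\operatorname{cl}C)\cap M\big).$$

## 3 Facial Reduction with Affine Functions

Let $C_1,C_2\subseteq\mathcal E$ be nonempty convex sets. Their *minimal faces* are faces $F^j_{\min}$ of $C_j$ such that

$$F^1_{\min}\cap F^2_{\min}=C_1\cap C_2,\qquad \operatorname{ri}F^1_{\min}\cap\operatorname{ri}F^2_{\min}\ne\emptyset. \tag{3.1}$$

The index $j$ always ranges over $\{1,2\}$. In our notation, the algorithm of [2] reads as follows. Each choice of $h_k$ counts as one *reduction step*.

> **Algorithm 1.** Start with $F_0^j=C_j$. For $k=0,1,\dots$:
>
> 1. If $\operatorname{ri}F^1_k\cap\operatorname{ri}F^2_k\neq\emptyset$, return $F^1_k,F^2_k$. Otherwise use (R1) to choose $h_k\in\mathcal P(F^1_k)\cap-\mathcal P(F^2_k)$ that is not identically zero on $F^1_k\cup F^2_k$.
> 2. If $\inf_{F^1_k}h_k>\sup_{F^2_k}h_k$, stop and declare infeasibility.
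> 3. Put $F^j_{k+1}=F^j_k\cap\{h_k=0\}$. If either set is empty, stop and declare infeasibility.

Let $\ell_C$ be the largest number of faces in a strictly increasing chain of faces of $C$, and put $m=\min\{\ell_{C_1}+\ell_{C_2}-2,\ \dim\mathcal E\}$.

**Theorem 3.1** (Termination)**.** *If $C_1\cap C_2\ne\emptyset$, exactly one pair of faces satisfies (3.1), and Algorithm 1 returns it within $m$ reduction steps. Otherwise the algorithm declares infeasibility within $m+1$ reduction steps.*

*Proof.* Each $h_k$ vanishes on $F^1_k\cap F^2_k$, so this intersection always equals $C_1\cap C_2$. Hence any returned pair satisfies (3.1), and any declaration of infeasibility is correct.

A step that makes no such declaration replaces both sets by faces, at least one of them proper. It also lowers $\dim\operatorname{aff}(F^1_k\cup F^2_k)$, because $h_k$ vanishes on the new union but not on the old one. So there are at most $m$ such steps.

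If $G^1,G^2$ also satisfy (3.1), then $G^j\supseteq C_1\cap C_2$ meets $\operatorname{ri}F^j_{\min}$. By (R2), $F^j_{\min}\subseteq G^j$, and symmetry gives equality. ∎

The bound stated in [2, Theorem 3.5] is $\min\{\ell_{C_1}+\ell_{C_2}-2,\ \dim\mathcal E+1\}$ in both cases. In the feasible case it follows from Theorem 3.1. For two distinct singletons it equals zero, although one step is needed.

The *joint singularity degree* $\mathcal{SD}$ is the least number of reduction steps in a run of Algorithm 1.

In Sections 4–6 we assume $C_1\cap C_2\neq\emptyset$ and fix a point

$$a\in\operatorname{ri}F^1_{\min}\cap\operatorname{ri}F^2_{\min}.$$

When discussing (1.1), we take $C_1=\operatorname{dom}f$ and $C_2=\operatorname{dom}g$. Restricting $f$ and $g$ to the minimal faces does not change $f+g$. By (R3), strong duality therefore holds between (1.1) and

$$\max_\lambda\ -(f+\delta_{F^1_{\min}})^*(-\lambda)-(g+\delta_{F^2_{\min}})^*(\lambda). \tag{3.2}$$

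## 4 Niceness and vertical niceness

**Definition 4.1** ([2])**.** A face $F$ of a convex set $C$ is *nice* if $\sigma_F=\sigma_C\square\sigma_{\operatorname{aff}F}$ and the infimum in the convolution is attained whenever it is finite. The set $C$ is *nice* if all its faces are nice. A face of an epigraph is *vertical* if it is stable under increasing the last coordinate. A proper convex function is *vertically nice* if all vertical faces of its epigraph are nice.

These notions enter only through the next lemma.

**Lemma 4.2** (Extension from a face)**.**

*(i) If $F$ is a nice face of $C$, then $\mathcal P(F)\subseteq\mathcal P(C)+\mathcal V(F)$.*

*(ii) Let $f$ be vertically nice, $F$ a face of $\operatorname{dom}f$, $h$ an affine function and $\tau\in\{0,1\}$. If $\tau f+h\ge0$ on $F$, then $\tau f+h\ge q$ on $\operatorname{dom}f$ for some $q\in\mathcal V(F)$.*

*Proof.* (i) Let $h=(s,\theta)\in\mathcal P(F)$. Niceness gives $s=u+v$ with $\sigma_C(u)+\sigma_{\operatorname{aff}F}(v)=\sigma_F(s)\le\theta$. By Lemma 2.1(i), $q=(v,\sigma_{\operatorname{aff}F}(v))$ lies in $\mathcal V(F)$, and $h-q$ lies in $\mathcal P(C)$.

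(ii) The set $\widehat F=\{(x,t)\in\operatorname{epi}f\mid x\in F\}$ is a vertical face of $\operatorname{epi}f$, and $\tau t+h(x)\geq 0$ on it. By (i), some affine $q$ vanishing on $\widehat F$ satisfies $\tau t+h(x)\ge q(x,t)$ on $\operatorname{epi}f$. Since $\widehat F$ contains a vertical ray, $q$ does not depend on $t$. Now take $t=f(x)$. ∎

As a first consequence we recover [2, Theorem 4.13].

**Proposition 4.3** (Regularized dual)**.** *If $f,g$ are vertically nice and (1.1) is feasible, then strong duality holds between (1.1) and*

$$\begin{aligned}\max\ \ &-f^*(-\lambda-y)-\xi-g^*(\lambda-z)-\eta\\ \text{s.t.}\ \ &\lambda\in\mathcal E,\quad(y,\xi)\in\mathcal V(F^1_{\min}),\quad (z,\eta)\in\mathcal V(F^2_{\min}).\end{aligned} \tag{4.1}$$

*Proof.* With $q^1=(y,\xi)$ and $q^2=(z,\eta)$, the objective equals

$$\inf\big(f+\langle\lambda,\cdot\rangle-q^1\big)+\inf\big(g-\langle\lambda,\cdot\rangle-q^2\big). \tag{4.2}$$

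Both $q^j$ vanish on $C_1\cap C_2$, so (4.2) is at most the optimal value $\nu$ of (1.1). This settles the case $\nu=-\infty$.

If $\nu$ is finite, let $\lambda$ solve (3.2). Then

$$\alpha=\inf_{F^1_{\min}}\big(f+\langle\lambda,\cdot\rangle\big)\qquad\text{and}\qquad\beta=\inf_{F^2_{\min}}\big(g-\langle\lambda,\cdot\rangle\big)$$

are finite and sum to $\nu$. Lemma 4.2(ii) with $\tau=1$ gives $q^j\in\mathcal V(F^j_{\min})$ such that $f+\langle\lambda,\cdot\rangle-\alpha\ge q^1$ and $g-\langle\lambda,\cdot\rangle-\beta\ge q^2$ everywhere. For this choice, (4.2) is at least $\nu$. ∎

## 5 The General Extended Dual

This section assumes no niceness, and the sets $C_j$ need not be closed. For $i\geq0$, consider the following system in affine functions $h_0,\dots,h_i$:

$$\begin{gathered}h_k\in\mathcal P(F^1_k)\cap-\mathcal P(F^2_k)\qquad(0\le k\le i),\\ \text{where}\quad F^j_k=C_j\cap\{h_0=\dots=h_{k-1}=0\}.\end{gathered}\tag{EXT$_i$}$$

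**Lemma 5.1.**

*(i) Every term of a solution of $(\mathrm{EXT}_i)$ vanishes on $F^1_{\min}\cup F^2_{\min}$.*

*(ii) If $i\ge\mathcal{SD}$, some solution has $F^1_i=F^1_{\min}$ and $F^2_i=F^2_{\min}$.*

*Proof.* (i) If the claim holds for $h_0,\dots,h_{k-1}$, then $F^j_{\min}\subseteq F^j_k$. So $h_k\ge0$ on $F^1_{\min}$ and $h_k\le0$ on $F^2_{\min}$. Thus $h_k(a)=0$, and Lemma 2.1(iii) applies to both faces.

(ii) Append zero functions to a shortest run of Algorithm 1. ∎

By (i), the constraint on $h_k=(s_k,\theta_k)$ is equivalent to $\sup_{F^1_k}\langle s_k,\cdot\rangle=\theta_k=\inf_{F^2_k}\langle s_k,\cdot\rangle$. Hence $(\mathrm{EXT}_i)$ is the system of the same name in [2].

Let $W$ be the image of the span of its solution set under $(h_k)_{k=0}^i\mapsto\sum_{k<i}h_k$. The functions on the right side of [2, (5.10)] are $\varphi_j=\operatorname{cl}\psi_j$, where

$$\psi_j(s)=\inf_{(r,\rho)\in W}\ \sigma_{C_j}(s-r)+\rho .$$

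**Theorem 5.2** (General extended dual)**.** *Let $C_1,C_2$ be intersecting convex sets, let $i\ge\mathcal{SD}$, and let $M$ be the set of common zeros of $W$.*

*(i) We have $C_j\cap M=F^j_{\min}$ and $\varphi_j=\sigma_{(\operatorname{cl}C_j)\cap M}$. In particular, $\varphi_j=\sigma_{F^j_{\min}}$ if $C_j$ is closed.*

*(ii) If $f,g$ are closed proper convex functions with domains $C_1,C_2$, then strong duality holds between (1.1) and*

$$\max_\lambda\ -\operatorname{cl}(f^*\square\varphi_1)(-\lambda)-\operatorname{cl}(g^*\square\varphi_2)(\lambda). \tag{5.1}$$

*Proof.* (i) Lemma 5.1(i) gives $F^j_{\min}\subseteq C_j\cap M$. Take the solution from Lemma 5.1(ii). Replacing any tail of it by zeros gives another solution, so by taking differences we get $h_0,\dots,h_{i-1}\in W$. Therefore $C_j\cap M\subseteq F^j_i=F^j_{\min}$.

The epigraph of $\psi_j$ lies between $\operatorname{epi}\sigma_{C_j}+W=\mathcal P(C_j)+W$ and the closure of that set. By Lemma 2.2, $\operatorname{epi}\varphi_j=\mathcal P((\operatorname{cl}C_j)\cap M)$, as required.

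(ii) By (i) and (R4),

$$\operatorname{cl}(f^*\square\varphi_1)=(f+\delta_{(\operatorname{cl}C_1)\cap M})^*=(f+\delta_{F^1_{\min}})^*,$$

where the last equality holds because $f=+\infty$ outside $C_1$. The same applies to $g$, so (5.1) coincides with (3.2). ∎

## 6 The extended dual under niceness

The second system of [2] has variables $(u^j_k,v^j_k,\zeta^j_k)\in\mathcal E\times\mathcal E\times\mathbb R$. Write

$$U^j_k=\sum_{l<k}u^j_l,\qquad T^j_k=\tan\Big(\big(U^j_k,\sigma_{C_j}(U^j_k)\big),\ \operatorname{epi}\sigma_{C_j}\Big).$$

The constraints are, for $0\le k\le i$,

$$\begin{cases}u^j_k\in\operatorname{dom}\sigma_{C_j},\qquad (v^j_k,\zeta^j_k)\in T^j_k,\\ u^1_k+v^1_k+u^2_k+v^2_k=0,\\ \sigma_{C_1}(u^1_k)+\zeta^1_k+\sigma_{C_2}(u^2_k)+\zeta^2_k\le0.\end{cases}\tag{EXT$_i$-nice}$$

By (2.1), $T^j_0=\mathcal V(C_j)=\operatorname{gra}\sigma_{\operatorname{aff}C_j}$, which is how the case $k=0$ is written in [2].

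**Lemma 6.1** (Tangent spaces)**.** *Let $C$ be a closed convex set, and let $p_l=(u_l,\theta_l)\in\mathcal P(C)$ for $0\le l<k$. Suppose that $G=C\cap\{p_0=\dots=p_{k-1}=0\}$ is nonempty. Then, with $U=\sum_{l<k}u_l$,*

$$\tan\big((U,\sigma_C(U)),\ \operatorname{epi}\sigma_C\big)=\mathcal V(G).$$

*Proof.* The sum $p=\sum_{l<k}p_l$ lies in $\mathcal P(C)$, and $C\cap\{p=0\}=G$. So $p=(U,\sigma_C(U))$ by Lemma 2.1(ii). Lemma 2.2 gives $\operatorname{cl}(\mathcal P(C)+\mathbb Rp)=\mathcal P(G)$, and (2.1) finishes the proof. ∎

We can now prove the main theorem.

**Theorem 6.2** ([2, Theorem 6.5])**.** *Let $C_1,C_2$ be intersecting closed convex sets, and let $i\ge\mathcal{SD}$.*

*(i) If $C_1$ and $C_2$ are nice, then*

$$\operatorname{gra}\sigma_{\operatorname{aff}F^1_{\min}}\times\operatorname{gra}\sigma_{\operatorname{aff}F^2_{\min}}=\bigcup\ T^1_i\times T^2_i, \tag{6.1}$$

*where the union is over all solutions of $(\mathrm{EXT}_i\text{-nice})$.*

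*(ii) If $f,g$ are vertically nice proper convex functions with domains $C_1,C_2$, then strong duality holds between (1.1) and*

$$\begin{aligned}\max\ \ &-f^*(-\lambda-y)-\xi-g^*(\lambda-z)-\eta\\ \text{s.t.}\ \ &\lambda\in\mathcal E,\quad(y,\xi)\in T^1_i,\quad(z,\eta)\in T^2_i,\\ &(u^j_k,v^j_k,\zeta^j_k)_{j,k}\ \text{ solves }(\mathrm{EXT}_i\text{-nice}).\end{aligned}\tag{6.2}$$

*Proof.* (i) The left side of (6.1) is $\mathcal V(F^1_{\min})\times\mathcal V(F^2_{\min})$. We view the variables as the affine functions

$$p^j_k=\big(u^j_k,\sigma_{C_j}(u^j_k)\big)\in\mathcal P(C_j),\qquad q^j_k=(v^j_k,\zeta^j_k). \tag{6.3}$$

The constraints then say that

$$q^j_k\in T^j_k\qquad\text{and}\qquad p^1_k+q^1_k+p^2_k+q^2_k\ \text{ is a nonpositive constant}. \tag{6.4}$$

($\supseteq$) Take any solution. We show by induction on $k\le i$ that $T^j_k\subseteq\mathcal V(F^j_{\min})$ and $p^j_k\in\mathcal V(F^j_{\min})$.

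By the induction hypothesis, which is vacuous for $k=0$, the functions $p^j_0,\dots,p^j_{k-1}$ vanish on $F^j_{\min}$. So Lemma 6.1 gives $T^j_k\subseteq\mathcal V(F^j_{\min})$. In particular $q^j_k(a)=0$, and evaluating (6.4) at $a$ yields

$$p^1_k(a)+p^2_k(a)\le0.$$

Both terms are nonnegative, so both are zero. By Lemma 2.1(iii), $p^j_k\in\mathcal V(F^j_{\min})$.

($\subseteq$) Take $h_0,\dots,h_i$ and the faces $F^j_k$ from Lemma 5.1(ii). By Lemma 4.2(i) we can write

$$h_k=p^1_k+q^1_k,\qquad -h_k=p^2_k+q^2_k,\qquad p^j_k\in\mathcal P(C_j),\quad q^j_k\in\mathcal V(F^j_k).$$

On $F^j_k$ the function $p^j_k$ agrees with $\pm h_k$. Hence $p^j_k(a)=0$, so $p^j_k$ has the form (6.3) by Lemma 2.1(ii). For the same reason $F^j_{k+1}=F^j_k\cap\{p^j_k=0\}$ for $k<i$, and therefore

$$F^j_k=C_j\cap\{p^j_0=\dots=p^j_{k-1}=0\}\qquad(0\le k\le i). \tag{6.5}$$

Lemma 6.1 now gives $T^j_k=\mathcal V(F^j_k)$, which contains $q^j_k$. The sum in (6.4) is $h_k-h_k=0$. We have thus found a solution with $T^j_i=\mathcal V(F^j_{\min})$ for both $j$.

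(ii) The proof of (i) used niceness only through the inclusion in Lemma 4.2(i). That inclusion holds for all faces of $\operatorname{dom}f$ and $\operatorname{dom}g$, by Lemma 4.2(ii) with $\tau=0$. So (6.1) holds, and eliminating the auxiliary variables turns (6.2) into (4.1). Proposition 4.3 completes the proof. ∎

We also recover [2, Corollary 6.6], which extends a theorem of Pataki on cones [6].

**Corollary 6.3.** *Every proper face $F$ of a nice closed convex set $C$ is exposed.*

*Proof.* Take $C_1=C$ and the nice set $C_2=\{a\}$, where $a\in\operatorname{ri}F$. Then $F^1_{\min}=F$. By (6.5), the function $\sum_{l<i}p^1_l\in\mathcal P(C)$ exposes $F$. ∎

## 7 Two Examples

The first example shows why Theorem 6.2 cannot be obtained by passing to closed conic hulls and quoting [7].

**Example 7.1** (A nice set whose conic lifting is not nice)**.** Let $C=\{x\in\mathbb R^2\mid x_2\ge e^{x_1}\}$. The face $C$ is nice because $\sigma_{\operatorname{aff}C}=\delta_{\{0\}}$. Every other face is a singleton $\{b\}$. It is nice because $\sigma_C(u)+\langle s-u,b\rangle\ge\langle s,b\rangle$, with equality at $u=0$.

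Let $K=\operatorname{cl}\operatorname{cone}(C\times\{-1\})$, whose polar cone is $K^\circ=\operatorname{epi}\sigma_C$. The face $G=K\cap(\mathbb R^2\times\{0\})$ contains $(-1,0,0)$ and $(0,1,0)$, so

$$K^\circ+G^\perp=\operatorname{dom}\sigma_C\times\mathbb R .$$

This set contains $(1,-\varepsilon,0)$ for every $\varepsilon>0$, but not $(1,0,0)$. If $G$ were nice, it would equal the closed set $G^\circ$. Hence $K$ is not nice.

The cone $K$ is a copy of the exponential cone, which is known not to be facially exposed [3]. The example also shows that compactness cannot be dropped from [2, Theorem 4.5(ii)], a point left open there.

**Example 7.2** (The support function formula for non-closed sets)**.** In [2, Theorem 5.3], the identity $\varphi_j=\sigma_{F^j_{\min}}$ is stated for arbitrary intersecting convex sets. Let

$$C_1=\{x\in\mathbb R^2\mid x_2>0\}\cup\{0\},\qquad C_2=\mathbb R\times\{0\}.$$

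Then $F^1_{\min}=\{0\}$ and $F^2_{\min}=C_2$. The affine set $M$ in Theorem 5.2 contains $C_2$ and meets $C_1$ only at the origin, so $M=C_2$. Consequently $\varphi_1=\sigma_{C_2}$. This function equals $+\infty$ at $(1,0)$, whereas $\sigma_{F^1_{\min}}$ is identically zero.

The set $C_1$ is the domain of the closed convex function $x_1^2/x_2$, taken to be $0$ at the origin. So this situation does arise in (1.1). Strong duality for (5.1) still holds, by Theorem 5.2(ii).

## 8 Concluding Remarks

Both extended duals of [2] rest on the description of $\operatorname{cl}(\mathcal P(C)+W)$ in Lemma 2.2. For the general dual, $W$ is spanned by the reducing certificates. For closed nice sets, each certificate can be made nonnegative on the whole set, and the results can be added. A space $W$ spanned by a single function then suffices, which is why tangent spaces appear.

## A Proofs of Section 2

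*Proof of Lemma 2.1.* For $h=(s,\theta)$ and any nonempty set $S$, we have $\inf_S h=\theta-\sigma_S(s)$. This gives the first identity in (i) and the first claim in (ii). It also gives the second identity in (i), because an affine function that is bounded below on $\operatorname{aff}C$ is constant there.

If $h\in\mathcal P(C)$ vanishes at a relative interior point of a segment in $C$, it vanishes at both endpoints. So $C\cap\{h=0\}$ is a face, which completes (ii). Item (iii) follows from (ii) and (R2). ∎

*Proof of Lemma 2.2.* Put $D=(\operatorname{cl}C)\cap M$ and $K=\operatorname{cl}(\mathcal P(C)+W)$. The closed convex cone $\mathcal P(D)$ contains $\mathcal P(C)$ and $W$, so it contains $K$.

Conversely, let $q\notin K$. By separation, some linear functional $L$ on the space of affine functions satisfies $L\ge0$ on $K$ and $L(q)<0$. The constant function $\mathbf 1$ lies in $K$, so $L(\mathbf 1)\ge0$. Add to $L$ a small positive multiple of evaluation at a point of $D$, and rescale. This preserves both properties of $L$ and makes $L(\mathbf 1)=1$.

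Define $x\in\mathcal E$ by $\langle s,x\rangle=L(\langle s,\cdot\rangle)$ for all $s$. Then $L(h)=h(x)$ for every affine $h$. Every member of $\mathcal P(C)$ is nonnegative at $x$, so $x\in\operatorname{cl}C$. Every member of $W=-W$ vanishes at $x$, so $x\in M$. Thus $x\in D$ and $q(x)<0$, which shows that $q\notin\mathcal P(D)$. ∎
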